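# Deciding When All Polynomial Invariants of a Regular Linear Probabilistic Loop Survive Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial martingale of a probabilistic loop need not keep its expected value when the loop exits. We give an algorithm that decides whether, from every real initial state, the loop terminates almost surely and all these martingales keep their expected values. It applies to loops with a conjunctive linear guard and an update $x:=Ax+b+Br$, where the eigenvalues of $A$ have modulus at most one and the sample $r$ has all moments. The loop must also be *regular*: the noise in each guard constraint either takes finitely many values or is unbounded below. This is automatic for Gaussian samples, and without it the problem is Positivity-hard.

The algorithm computes a rational exponent $\alpha\in[0,1]$, and the answer is positive exactly when $\alpha>0$. For samples with an exponential moment, the worst-case probability of running for more than $n$ steps is at least inverse polynomial if $\alpha=0$, is $\exp(-\Theta(n^\alpha))$ if $0<\alpha<1$, and is exponentially small if $\alpha=1$.

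## 1 Introduction

Probabilistic loops are often analysed through martingales, that is, expressions whose expected value is unchanged by an iteration. Polynomial martingales of a given degree can be found by linear algebra. It is much harder to show that the expected value is still the same when the loop exits. This can fail, and it is normally established by checking a precondition of the Optional Stopping Theorem (OST).

Schreuder and Ong [1] proposed two ways to do so. For linear programs with finite expected runtime, they pass to the *determinised* program, in which each sample is replaced by its mean. For polynomial programs they use domination by an integrable function, a precondition they call (IUD). Their recent work with Winkler and Kovács [2] treats linear loops with additive noise and eigenvalues of modulus at most one. There, domination follows if sufficiently many moments of the runtime are finite. In both treatments of linear programs, the information about the runtime is an input that has to be proved separately.

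In this paper we compute the tail of the runtime from the program. We consider loops

$$\textbf{while }\ \textstyle\bigwedge_j g_j(x)\rhd_j 0\ \textbf{ do }\ x:=Ax+b+Br, \tag{1}$$

where the $g_j$ are affine and $\rhd_j\in\{>,\ge\}$. As in [2], the eigenvalues of $A$ have modulus at most one, and the fresh sample $r$ has all moments. We also assume *regularity*: no constraint has noise that is bounded below and yet takes infinitely many values. This holds automatically if the samples are Gaussian, if all eigenvalues have modulus one, or if $A$ is an integer matrix and the samples have finite support.

Our first contribution is an algorithm that computes a rational *runtime exponent* $\alpha\in[0,1]$ for each such loop. If $r$ has an exponential moment, the runtime $T$ behaves as follows.

| exponent | from every initial state | from some initial state |
|---|---|---|
| $\alpha=0$ | | $\mathbb P(T>n)\ge n^{-C}$ |
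| $0<\alpha<1$ | $\mathbb P(T>n)\le \exp(-cn^\alpha)$ | $\mathbb P(T>n)\ge \exp(-Cn^\alpha)$ |
| $\alpha=1$ | $\mathbb P(T>n)\le \exp(-cn)$ | |

Every rational number in $[0,1]$ occurs. The number of variables and constraints is arbitrary, and $A$ may have complex eigenvalues and Jordan blocks.

Our second contribution is a decision procedure for optional stopping on this class. All polynomial invariants survive termination, from all real initial states, if and only if $\alpha>0$. In that case all of them satisfy (IUD). This result needs no exponential moment.

Finally, we show that termination of the determinised loop on all real inputs forces $\alpha=1$. For loops in our class, a deterministic termination proof therefore validates the probabilistic invariants of all degrees at once.

The main idea is a duality. If we condition on a long run and take expectations, convexity of the guard gives a deterministic run with a small control input and a safety margin. Conversely, the random loop can follow such a run with a known probability. Generating functions turn the existence of the controlled run into a linear program over an ordered field of power series, and $\alpha$ can be read off from its dual.

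**Outline.** Sec. 2 collects the tools, and Sec. 3 defines the loops and their invariants. Sec. 4 presents the algorithm and the tail bounds. Sec. 5 applies them to optional stopping and explains the regularity assumption. Sec. 6 gives examples, and Sec. 7 discusses related work and what remains open. The lemmas are proved in the appendices.

## 2 Optional stopping, generating functions, and Farkas' lemma

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the loop and the initial state. We write $F=\omega(G)$ if $F/G\to+\infty$.

The following form of the OST is a consequence of dominated convergence.

**Theorem 1 (Optional Stopping [1, 2]).** *Let $\{M_k\}$ be a martingale and $T$ an almost surely finite stopping time. Suppose that*

**(IUD)** *$\ \sup_{k\le T}|M_k|$ is integrable.*

*Then $M_T$ is integrable and $\mathbb E(M_T)=\mathbb E(M_0)$.*

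We use Lindeberg's central limit theorem and its functional version [3]. We also use the Marcinkiewicz–Zygmund inequality: for $D\ge2$, a sum of $n$ independent centred variables with uniformly bounded $D$-th moments has $L^D$-norm $O(\sqrt n)$.

**Generating functions.** Write $[z^n]F$ for the $n$-th Taylor coefficient of $F$, and put $t=1/(1-z)$. Multiplication by $t$ forms partial sums.

Let $\mathbb F$ be the field of real Puiseux series in $1/t$. A non-zero element has a leading term $a\,t^e$ with $e\in\mathbb Q$. Its *degree* is $e$, and it is *positive* if $a>0$. We set $\deg 0=-\infty$. This makes $\mathbb F$ an ordered field, which contains the rational functions of $z=1-1/t$. For a vector $H$ over $\mathbb F$, let $\|H\|$ be the sum of the absolute values of its entries, and let $\deg H=\deg\|H\|$.

We need two standard estimates [4].

- **(G1)** $[z^n]t^e=O(n^{e-1})$ for all $e$, and $[z^n]t^e\sim n^{e-1}/\Gamma(e)$ for $e>0$.
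- **(G2)** Let $F\neq0$ be a real rational function with no pole in $|z|<1$. For every sufficiently large integer $D$, we have $[z^n]\,t^DF\sim a\,n^{D-1+\deg F}$, where the real number $a\ne0$ has the sign of $F$.

The second follows from partial fractions, because $t^D$ raises the order of the pole at $z=1$ and of no other pole.

**Linear inequalities.** The next two facts hold over any ordered field, with the usual proofs [5].

- **(F1)** A cone $\{p\ge0: Gp\ge0\}$ is generated by finitely many extreme rays, each obtained by solving a subsystem of its defining inequalities as equations.
- **(F2)** (Farkas.) Let $R\ge0$, let $Y_j,\theta_j$ be scalars, and let $H_j$ be row vectors. Suppose that $\sum_jp_jY_j+R\,\|\sum_jp_jH_j\|\ge\sum_jp_j\theta_j$ for all $p\ge0$. Then some vector $U$ with entries in $[-R,R]$ satisfies $Y_j+H_jU\ge\theta_j$ for all $j$.

## 3 Linear probabilistic loops and invariants

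**Definition 1 (Linear loop).** A *linear loop* $\Pi$ is a program (1) with rational coefficients and state $x\in\mathbb R^d$, such that

1. every eigenvalue of $A$ has modulus at most one;
2. the samples $r_0,r_1,\ldots\in\mathbb R^q$ are i.i.d., with mean zero, invertible covariance matrix, and finite moments of all orders.

The *determinised loop* $\Pi^{\mathsf{det}}$ has the same guard and the update $x:=Ax+b$.

A non-zero rational mean can be moved into $b$. Probabilistic choice between increments is a special case of sampling.

Given an initial state $x$, let $X_0=x$ and $X_{k+1}=AX_k+b+Br_k$ for all $k$, ignoring the guard. The *runtime* $T$ is the first $k$ at which $X_k$ violates the guard. We write $x_k$ for the corresponding orbit of the determinised update.

**Definition 2 (Invariants).** A *polynomial invariant* is a real polynomial $P(x,k)$ with $\mathbb E\,P(Ax+b+Br,k+1)=P(x,k)$ for all $x$ and $k$. Then $P(X_k,k)$ is a martingale. It *survives termination* from $x$ if $T<\infty$ almost surely, $P(X_T,T)$ is integrable, and $\mathbb E\,P(X_T,T)=P(x,0)$.

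### The noise in a constraint

Let the row vector $\gamma_j$ be the linear part of $g_j$. Put $y_j(k,x)=g_j(x_k)$ and $h_j(k)=\gamma_jA^kB$. Then

$$g_j(X_k)=y_j(k,x)+N_j(k),\qquad N_j(k)=\sum_{i<k}h_j(k-1-i)\,r_i. \tag{2}$$

Let $S$ be the spectral projection of $A$ for the eigenvalues of modulus one, and put $h^\circ_j(k)=\gamma_jA^kSB$. The difference $h_j-h_j^\circ$ decays exponentially.

We call constraint $j$ *critical* if $h_j^\circ$ is not identically zero, and write $J$ for the set of critical constraints. Let $\Lambda$ be the set of eigenvalues of $A$ with modulus one and non-negative imaginary part. For $j\in J$, the Jordan form gives

$$h^\circ_j(k)=\operatorname{Re}\sum_{\lambda\in\Lambda}\sum_{l=0}^{m_j}\binom kl\lambda^k\,\eta_{j\lambda l} \tag{3}$$

with row vectors $\eta_{j\lambda l}$. The least possible $m_j$ is the *order* of the constraint, and $m_j<d$. A random walk has order $0$, and its running sum has order $1$.

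Products of terms with different frequencies oscillate, so $\sum_{i<k}|h_j(i)|^2\sim ck^{2m_j+1}$. Each summand is $O(k^{2m_j})$, so Lindeberg's theorem applies. Writing $\sigma_j(k)$ for the standard deviation of $N_j(k)$, we get, as $k\to\infty$,

$$\sigma_j(k)\ge ck^{m_j+1/2},\qquad N_j(k)/\sigma_j(k)\to\mathrm{Normal}(0,1)\ \text{ in distribution}. \tag{4}$$

**Definition 3 (Regularity).** Let $\mathcal N_j$ be the union of the supports of the $N_j(k)$, $k\ge0$. A linear loop is *regular* if each $\mathcal N_j$ is finite or unbounded below. We call a non-critical constraint *discrete* in the first case and *unbounded* in the second.

By (4), critical constraints always meet this requirement.

For a discrete constraint put $\kappa_j=-\min\mathcal N_j\ge0$. Every non-zero $h_j(k)$ adds an independent non-constant summand to the noise and so enlarges its support. Hence $h_j(k)$ is eventually zero, and therefore zero for $k\ge d$. The summands are centred, so $N_j(k)=-\kappa_j$ has a fixed positive probability for all $k\ge d$. Deterministic constraints and tests of recent coin flips are discrete.

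The only information about the distribution that our algorithm receives is which constraints are discrete, together with their numbers $\kappa_j$, which we assume rational.

**Remark 1.** In the following cases regularity is automatic.

1. The samples are Gaussian. Then every $N_j(k)$ is zero or unbounded below.
2. All eigenvalues have modulus one. Then non-critical constraints have no noise.
3. $A$ is an integer matrix and the samples have finite support. By Kronecker's theorem the non-zero eigenvalues are roots of unity, so non-critical constraints depend only on the last $d$ samples.

## 4 The runtime exponent

Throughout this section, $\Pi$ is a regular linear loop.

### 4.1 An algorithm and its formulation by linear inequalities

**(a1) Remove oscillation from the initial state.** Let $\tilde A$ be the matrix of the map $(x,1)\mapsto(Ax+b,1)$. Apply to $(x,1)$ the spectral projection of $\tilde A$ for its positive real eigenvalues. The last coordinate is preserved, so the result has the form $(x^+,1)$. The points $x^+$ form an affine space $\mathcal E$.

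For $x\in\mathcal E$, the sequence $y_j(k,x)$ is a linear combination of terms $k^l\lambda^k$ with $0<\lambda\le1$. Its difference from any constant has an eventual sign. Moreover, it is either bounded above or eventually at least $ck$. We call $x\in\mathcal E$ *admissible* if

- $y_j(k,x)-\kappa_j\rhd_j0$ for all large $k$, for every discrete $j$, and
- $y_j(k,x)\to+\infty$, for every unbounded $j$.

**(a2) Compute test vectors.** For $j\in J$ consider the rational functions

$$Y_j(x)=\sum_ky_j(k,x)z^k,\qquad H_j=\sum_kh_j(k)z^{k+1}.$$

They have no poles in $|z|<1$. For $p\in\mathbb F^J$ put $Y_p=\sum_jp_jY_j$ and $H_p=\sum_jp_jH_j$.

Prescribing a weak sign for each entry of $H_p$ divides the orthant $p\ge0$ into $2^q$ cones. By (F1), each cone has finitely many generators over $\mathbb Q(t)$. Scale the non-zero generators by positive factors so that their entries lie in $\mathbb Q[t]$. These are the *test vectors*. They do not depend on $x$.

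**(a3) Compare degrees.** Let $p$ be a test vector and $x\in\mathcal E$. Put $d_Y=\deg Y_p(x)$ and $d_H=\deg H_p$, and define

$$\alpha_p(x)=\begin{cases}\displaystyle\max_{j:\,p_j\ne0}\Big(1-\frac{d_H-\deg p_j}{m_j+1}\Big)&\text{if }d_Y\le d_H\text{ and }H_p\neq0,\\[3mm] \displaystyle\max_{j:\,p_j\ne0}\Big(1-\frac{d_Y-1-\deg p_j}{m_j+1/2}\Big)&\text{if }d_Y>d_H\text{ and }Y_p(x)>0,\\[3mm] \infty&\text{otherwise.}\end{cases}$$

For admissible $x$, let $\alpha(x)$ be the maximum of $0$ and all the $\alpha_p(x)$, truncated at $1$. For other $x\in\mathcal E$, let $\alpha(x)=1$. The *runtime exponent* is

$$\alpha(\Pi)=\min_{x\in\mathcal E}\alpha(x).$$

The proofs use an equivalent form of (a3). For $\alpha\in[0,1]$ put

$$\beta=\tfrac{1+\alpha}2,\qquad w_j=(1-\alpha)(m_j+\tfrac12),\qquad W_p=\max_j\,(\deg p_j+1+w_j).$$

Rearranging the definition gives

$$\alpha\ge\alpha_p(x)\iff\begin{cases}d_H+\beta\ge W_p&\text{in the first case,}\\ d_Y\ge W_p&\text{in the second case.}\end{cases} \tag{5}$$

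The same equivalence holds with strict inequalities.

To interpret these numbers, divide $n$ steps into $n^\alpha$ blocks and pay a constant factor in probability for each block. This buys a total bias of order $n^\beta$ in the samples, and it confines the fluctuations of constraint $j$ to order $n^{w_j}$. A test vector combines iterated sums of the constraints. Condition (5) asks whether the bias or the deterministic motion supplies the margin $n^{W_p}$ that this combination needs.

### 4.2 Correctness

We write $\mathbb P_x$ for probabilities from the initial state $x$. The samples have an *exponential moment* if $\mathbb E\exp(s|r|)<\infty$ for some $s>0$.

The first lemma deals with the non-critical constraints.

**Lemma 1.** *If $x^+$ is not admissible, then $\mathbb P_x(T>n)=O(n^{-D})$ for every $D$. If the samples have an exponential moment, this probability decays exponentially.*

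The second describes the average of the runs that last unusually long.

**Lemma 2.** *Let $0<\alpha\le1$ and $L=-\log\mathbb P_x(T>n)$. Suppose that, along some sequence $n\to\infty$, either $L=O(\log n)$, or $L=o(n^\alpha)$ and the samples have an exponential moment. Put $u_k=\mathbb E(r_k\mid T>n)$ and $\bar g_j(k)=\mathbb E(g_j(X_k)\mid T>n)$. Then, along that sequence,*

$$\sum_{k<n}|u_k|=o(n^\beta),\qquad \sum_{k\le n/2}\bar g_j(k)=\omega(n^{1+w_j})\quad(j\in J).$$

For the lower bound we construct a controlled run. Given $x\in\mathcal E$ and vectors $u_k\in\mathbb R^q$, put

$$g^u_j(k)=y_j(k,x)+\sum_{i<k}h_j^\circ(k-1-i)\,u_i .$$

This is the value of $g_j$ at the state

$$x^u_k=x_k+\sum_{i<k}A^{k-1-i}SB\,u_i. \tag{6}$$

**Lemma 3.** *Let $x\in\mathcal E$ and $\alpha=\alpha(x)<1$.*

1. *There is a sequence $u_k=O(k^{\beta-1})$ such that $g^u_j(k)\ge ck^{w_j}$ for all $j\in J$ and all large $k$.*
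2. *There is a finitely supported sequence $u$ such that $g^u_j(k)\ge c$ for all $j\in J$ and all large $k$.*

**Lemma 4.** *Let $x,\alpha,u$ be as in Lemma 3(1). Let $k_0$ be sufficiently large, and put $k_{i+1}=k_i+\lceil k_i^{1-\alpha}\rceil$. There is $\eta>0$ such that the loop started from $x^u_{k_0}$ satisfies $\mathbb P(T>k_i-k_0)\ge\eta^i$ for all $i$.*

**Theorem 2 (Runtime tails).** *Let $\Pi$ be a regular linear loop in $d$ variables, and let $\alpha=\alpha(\Pi)$.*

1. *$\alpha$ is a rational number with denominator at most $2d-1$, and it can be computed from $\Pi$.*
2. *If $\alpha>0$, all moments of $T$ are finite from every initial state. If the samples also have an exponential moment, then for every $x$ we have $\mathbb P_x(T>n)\le\exp(-cn^\alpha)$ for all large $n$.*
3. *If $0<\alpha<1$, some initial state has $\mathbb P(T>n)\ge\exp(-Cn^\alpha)$ for all $n\ge2$. If $\alpha=0$, some initial state has $\mathbb P(T>n)\ge n^{-C}$ for all $n\geq 2$.*

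*Proof.* (1) The formulas in (a3) show that $\alpha(x)$ has denominator at most $2d-1$. In particular, the minimum is attained.

The space $\mathcal E$ and the orders $m_j$ are computed from Jordan forms, and the test vectors by linear algebra over $\mathbb Q(t)$. The value $\alpha(x)$ depends only on the signs of finitely many affine functions on $\mathcal E$. These are the coefficients of the terms $k^l\lambda^k$ in (a1), and the coefficients of the numerators of the $Y_p(x)$ over fixed denominators. Enumerate the sign patterns, and test each for feasibility by linear programming over the real algebraic numbers. The least value belonging to a feasible pattern is $\alpha$.

(2) Fix $x$. By Lemma 1 we may assume that $x^+$ is admissible. Since $\alpha(x^+)\ge\alpha>0$, some test vector $p$ has $\alpha_p(x^+)\ge\alpha$. If either claim fails, the hypothesis of Lemma 2 holds along a sequence of $n$. We work along that sequence.

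Put $U=\sum_{k<n}u_kz^k$. Taking conditional expectations in (2) gives

$$0\le\bar g_j(k)=[z^k]\big(Y_j(x)+H_jU\big)\qquad(k\le n).$$

These values are $O(n^d)$. Fix a large integer $D$ and put $\varphi_j(i)=[z^i]\,t^Dp_j$. Then

$$\sum_{j\in J}\sum_{k\le n}\varphi_j(n-k)\,\bar g_j(k)=[z^n]\,t^DY_p(x)+[z^n]\,t^DH_pU. \tag{7}$$

Consider the left side. If $p_j\neq0$, then $\varphi_j$ is a polynomial of degree $D-1+\deg p_j$ with positive leading coefficient. So only a bounded number of terms can be negative, and they contribute $O(n^d)$. By Lemma 2, the terms with $k\le n/2$ contribute $\omega(n^{D-1+W_p})$. For $D>d$, the whole left side is therefore $\omega(n^{D-1+W_p})$.

On the right side we use (G2). The function $Y_j(x)-Y_j(x^+)$ has no pole at $z=1$, so $Y_p(x)-Y_p(x^+)$ has degree less than $W_p$. We may therefore replace $x$ by $x^+$. The last term of (7) has absolute value at most $Cn^{D-1+d_H}\sum_k|u_k|$. Dividing by $n^{D-1}$, we obtain

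$$(a+o(1))\,n^{d_Y}+o(n^{d_H+\beta})=\omega(n^{W_p}).$$

Here $d_Y=\deg Y_p(x^+)$, the constant $a$ has the sign of $Y_p(x^+)$, and $n^{-\infty}=0$.

If $d_Y\le d_H$, this forces $H_p\ne0$ and $d_H+\beta>W_p$. If $d_Y>d_H$, then $d_Y\ge d_H+1\ge d_H+\beta$, so it forces $a>0$ and $d_Y>W_p$. In both cases (5) gives $\alpha>\alpha_p(x^+)$, a contradiction.

(3) Apply Lemmas 3 and 4 to a point $x\in\mathcal E$ that attains the minimum. The sequence $k_i$ passes $k_0+n$ after $O(n^\alpha)$ terms if $\alpha>0$, and after $O(\log n)$ terms if $\alpha=0$. ∎

## 5 Polynomial invariants and the (IUD) precondition

When there is a critical constraint, polynomial invariants detect every moment of the runtime.

**Lemma 5.** *Suppose that a linear loop has a critical constraint. Then it has polynomial invariants $P_1,P_2,\ldots$ such that, for every $D\ge1$, all $x$ and all $k\ge0$,*

$$k^D\le C_D\big(1+|P_D(x,k)|+|P_{D+1}(x,k)|\big).$$

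**Theorem 3 (Decidability).** *For a regular linear loop $\Pi$, the following are equivalent, and it is decidable whether they hold.*

1. *$\alpha(\Pi)>0$.*
2. *From every initial state, all moments of $T$ are finite.*
3. *From every initial state, $T<\infty$ almost surely and every polynomial invariant satisfies (IUD).*
4. *Every polynomial invariant survives termination from every initial state.*

*Proof.* Theorem 2 shows that (1) is decidable and equivalent to (2).

Assume (2). The moments of $X_k$ grow at most polynomially in $k$. By the Cauchy–Schwarz inequality, every polynomial $P$ satisfies

$$\mathbb E\sup_{k\le T}|P(X_k,k)|\le\sum_k\big(\mathbb E\,P(X_k,k)^2\big)^{1/2}\,\mathbb P(T\ge k)^{1/2}<\infty .$$

This proves (3), and Theorem 1 then gives (4).

Assume (4). If $J\ne\emptyset$, evaluating Lemma 5 at $(X_T,T)$ gives (2). Suppose instead that $J=\emptyset$ and that some $x$ is admissible. Start the loop from $x_{k_0}$, and number the steps from $k_0$. For large $k_0$, the event that $|r_k|\le\sqrt k$ for all $k\ge k_0$ has positive probability. On this event, each unbounded constraint has value at least $ck-C\sqrt k>0$. The discrete constraints always hold. So the loop runs forever with positive probability, contradicting (4). Hence no state is admissible, and $\alpha(\Pi)=1$. ∎

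The next theorem supplies the runtime hypothesis for the reduction to deterministic programs.

**Theorem 4 (Determinisation).** *Let $\Pi$ be a regular linear loop such that $\Pi^{\mathsf{det}}$ terminates from every real initial state. Then $\alpha(\Pi)=1$, and all polynomial invariants of $\Pi$ survive termination from every initial state. If the samples have an exponential moment, $T$ has an exponentially decaying tail.*

*Proof.* Suppose that $\alpha(x)<1$ for some $x\in\mathcal E$, so that $x$ is admissible. Take $u$ from Lemma 3(2). Beyond the support of $u$, the states $x_k^u$ of (6) form an orbit of the determinised update. For large $k$ they satisfy every critical constraint. For the other constraints $g_j^u(k)=y_j(k,x)$, and these hold eventually because $x$ is admissible and $\kappa_j\ge0$. Thus $\Pi^{\mathsf{det}}$ has an infinite run, a contradiction. The remaining claims follow from Theorems 2 and 3. ∎

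We now explain the regularity assumption. The Positivity Problem asks whether all terms of a given rational linear recurrence sequence are non-negative. Deciding it, even at order six, would resolve open problems in Diophantine approximation [6].

**Proposition 1.** *Without regularity, deciding statement (4) of Theorem 3 is at least as hard as the Positivity Problem. This holds already for one constraint and one fair coin.*

*Proof.* Multiply the given sequence by a positive geometric sequence so that it takes the form $v_k=\gamma A^kB$, with all eigenvalues of $A$ inside the unit disc. The number $\kappa=\sum_kv_k$ is rational and computable. Consider

$$\textbf{while }\gamma x+\kappa\ge0\textbf{ do }x:=Ax+Br,\qquad r=\pm1\text{ with equal probability}.$$

If all $v_k\ge0$, the loop never terminates from $x=0$.

Otherwise $\sum_{k<\ell}|v_k|-\sum_{k\ge\ell}|v_k|>\kappa$ for some $\ell$. The contribution of the initial state tends to zero, so a fixed pattern of $\ell$ coin flips ends the loop at any sufficiently late time. Then $T$ has an exponential tail from every state. Statement (4) follows, because the proof that (2) implies (4) does not use regularity. ∎

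## 6 Examples

### 6.1 A particle between moving walls

Let $r,r'$ be independent centred samples, for example fair $\pm1$ coins, and consider the following loop with simultaneous assignments.

$$\textbf{while }\ y+x>0\ \wedge\ y-x>0\ \textbf{ do }\quad x:=x+v,\quad v:=v+r,\quad\langle\text{update of }y\rangle$$

We compare four updates of $y$. In each case both constraints have order one, and the test vectors are $(1,0)$, $(0,1)$ and $(1,1)$. The first two have $d_Y\le d_H=2$, so $\alpha_p=0$. The vector $p=(1,1)$ cancels $x$ and determines the exponent.

| update of $y$ | degrees for $p=(1,1)$ | $\alpha(\Pi)$ |
|---|---|---|
| $y:=y$ | $H_p=0,\ d_Y\le1$ | $1$ |
| $y:=y+r'$ | $d_Y\le d_H=1$ | $1/2$ |
| $y:=y+1$ | $H_p=0,\ d_Y=2$ | $1/3$ |
| $y:=y+w,\ w:=w+r'$ | $d_Y\le d_H=2$ | $0$ |

All four determinised loops have infinite runs. Nevertheless, in the first three cases every polynomial invariant survives termination. In the second and third cases this cannot be shown by a version of the OST that requires an exponential tail. In the last case some invariant fails.

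More generally, let $x$ be the $m$-fold iterated sum of $r$, and let $y$ be the $i$-fold iterated sum of $r'$, where $1\le i\le m$. The same calculation gives $\alpha=1-i/m$. Together with the first row, this shows that every rational number in $[0,1]$ is a runtime exponent.

### 6.2 Constraints that interact over time

Consider

$$\textbf{while }\ v>0\ \wedge\ y-x>0\ \textbf{ do }\quad x:=x+v,\quad v:=v+r,\quad y:=y+1 .$$

Here $H_1=t-1$ and $H_2=-(t-1)^2$, with orders $0$ and $1$. Each constraint alone has exponent $0$.

Together they have the test vector $p=(t-1,1)$, which adds the running sum of the first constraint to the second. It has $H_p=0$, $Y_p>0$ and $d_Y=2$. Hence $\alpha_p=\max(1,1/3)=1$, and the loop has exponent $1$. This shows why the multipliers must be polynomials in $t$ and not just numbers.

## 7 Related work, conclusions and further directions

Barthe et al. [7] combined Doob's decomposition with the OST to generate invariants. Schreuder and Ong [1] proposed the determinised program and the (IUD) precondition. Later versions of the OST for programs assume an exponential runtime tail [8] or finite runtime moments [9, 2]. In particular, the implication from (2) to (4) in Theorem 3 is known from [2]. Our contribution is to decide its hypothesis, which Lemma 5 shows to be necessary. For samples with an exponential moment, Theorem 2 also decides whether a regular linear loop meets the tail hypothesis of [8] from every state.

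Kura et al. [10] bound runtime moments by ranking supermartingales, using templates that give sufficient conditions. Finiteness of the expected runtime is decidable for constant probability programs [11] and for loops that choose between two commuting diagonalisable updates [12]. The restriction to positive eigenvalues in (a1) comes from the deterministic termination results of Tiwari [13] and Braverman [14]. Proposition 1 is similar in spirit to the hardness results of Fijalkow et al. [15] for linear control systems.

The closest result in probability theory is due to Dembo, Ding and Yan [16]. They classify the probability that a scalar Gaussian autoregressive process, started at zero, stays non-negative. They also treat roots outside the unit disc, which we exclude. Their stretched exponential regime has the form $\exp(-n^{\alpha+o(1)})$, with the exponent given by the first case of (a3) for a single constraint. The balance between bias and confinement appears in their proofs, as do blockwise anti-concentration and the removal of oscillation by polynomials with non-negative coefficients. Theorem 2 covers interacting constraints, deterministic drift, worst-case initial states and non-Gaussian samples, and it has no $o(1)$ in the exponent. The interaction between constraints is handled by the duality over $\mathbb F$ and identity (7), which are the main new ingredients.

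The block method for small deviations goes back to Mogul'skii [17], and the confinement rate of integrated Brownian motion is due to Khoshnevisan and Shi [18]. Lemma 5 adapts the classical use of Hermite martingales to study moments of Brownian stopping times [19].

### Conclusion

For regular linear loops, one computable rational number decides whether all polynomial invariants survive termination. Under an exponential moment assumption it also classifies the worst-case runtime tail.

Three questions remain open here. First, when $\alpha=0$ we do not determine which individual moments are finite, and so we do not decide positive almost-sure termination. Already for random walks in cones, this depends on a Dirichlet eigenvalue [20]. Second, we quantify over all real initial states and do not treat a prescribed input. Third, eigenvalues outside the unit disc and disjunctive guards need further ideas.

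## A Supplementary materials for Section 4

### Proof of Lemma 1

We first show that, for $\ell$ large enough, any $\ell$ consecutive times include a time $k$ with

$$y_j(k,x)\le y_j(k,x^+). \tag{8}$$

The difference $v(k)$ of the two sides satisfies a real linear recurrence whose characteristic polynomial has no positive root. By Pólya's theorem [21, Thm. 56], a polynomial that is positive on $[0,\infty)$ has a non-zero multiple with non-negative coefficients. Roots at zero only shift the coefficients. Hence $\sum_{i<\ell}\pi_iv(k+i)=0$ for all $k$, with fixed $\pi_i\ge0$ that are not all zero. This proves the claim.

Let $j$ be a constraint that makes $x^+$ inadmissible, and take $\ell\ge d$. For $1\le i\le I=\lfloor n/(2\ell)\rfloor$, choose $k_i\in[(2i-1)\ell,2i\ell)$ satisfying (8). Write $N_j(k_i)=\xi_i+\zeta_i$, where $\xi_i$ is the contribution of the last $\ell$ samples. The $\xi_i$ use disjoint samples and are distributed as $N_j(\ell)$.

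Suppose that $j$ is discrete. Then $\zeta_i=0$. For all but a bounded number of $i$, the event $\xi_i=-\kappa_j$ violates the constraint. These events are independent and have the same positive probability, so the tail is exponential.

Suppose that $j$ is unbounded. Then $y_j(k,x^+)\le K$ for some $K$ and all $k$. Let $\mathcal B$ be the event $\sum_{k<n}|r_k|>(\mathbb E|r|+1)n$. Its probability is $O(n^{-D})$ for every $D$, and is exponentially small if the samples have an exponential moment. We have

$$\sum_i|\zeta_i|\le\Big(\sum_{k\ge\ell}|h_j(k)|\Big)\sum_{k<n}|r_k| .$$

Since $h_j$ decays exponentially, we can fix $\ell$ so large that the right side is at most $I/2$ outside $\mathcal B$, for all $n\ge2\ell$. By increasing $\ell$ we also ensure that $\eta=\mathbb P(N_j(\ell)<-K-1)$ is positive.

Outside $\mathcal B$, at least $I/2$ indices have $\zeta_i\le1$. Whether $i$ is such an index is known before the samples in $\xi_i$ are drawn. Each such index violates the constraint with conditional probability at least $\eta$. Therefore

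$$\mathbb P_x(T>n)\le\mathbb P(\mathcal B)+(1-\eta)^{I/2}.\qquad∎$$

### Proof of Lemma 2

Let $Q$ be the law conditioned on $T>n$. Its density is at most $\exp(L)$.

*The control.* Choose unit vectors $v_k$ with $v_k\cdot u_k=|u_k|$, and put $\Xi=\sum_{k<n}v_k\cdot r_k$. Then $\sum_k|u_k|=\mathbb E_Q\Xi$.

If $L=O(\log n)$, the Marcinkiewicz–Zygmund inequality gives

$$\mathbb E_Q\Xi\le(\mathbb E_Q|\Xi|^D)^{1/D}\le C_D\exp(L/D)\sqrt n .$$

For large $D$ this is $o(n^\beta)$, because $\beta>1/2$.

If the samples have an exponential moment, then $\mathbb E\exp(s\Xi)\le\exp(Cns^2)$ for all sufficiently small $s>0$. Jensen's inequality gives $s\,\mathbb E_Q\Xi\le L+Cns^2$. Take $s=\varepsilon n^{\beta-1}$. Since $L=o(n^\alpha)$ and $\alpha+1-\beta=\beta$, we get $\mathbb E_Q\Xi\le o(n^\beta)+C\varepsilon n^\beta$. Here $\varepsilon>0$ is arbitrarily small.

*The margin.* Fix $j\in J$ and a large constant $K$. Put $\tau=\lceil Kn^{1-\alpha}\rceil$ and $I=\lfloor n/(2\tau)\rfloor-1$. For an offset $0\le a<\tau$, consider the $I$ values $g_j(X_{a+i\tau})$, $1\le i\le I$. All these times are at most $n/2$.

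Under the original law, given the run up to time $a+(i-1)\tau$, the $i$-th value is a constant plus a copy of $N_j(\tau)$. The convergence of distribution functions in (4) is uniform, and $1/(8\sqrt{2\pi})<1/16$. So for large $K$, this value lies in $[0,\sigma_j(\tau)/8]$ with conditional probability at most $1/16$.

By a union bound over sets of indices, the probability that at least half of the values lie in this interval is at most $2^I16^{-I/2}=2^{-I}$. Under $Q$ it is at most $\exp(L)\,2^{-I}$. This is less than $1/2$ for large $n$, because $L=o(I)$.

Under $Q$ all the values are non-negative. Hence the sum of their $Q$-means is at least $I\sigma_j(\tau)/32$. Summing over the offsets and using (4), we find, for large $n$,

$$\sum_{k\le n/2}\bar g_j(k)\ge\frac{\tau I\sigma_j(\tau)}{32}\ge cK^{m_j+1/2}\,n^{1+w_j}.$$

The constant $c$ does not depend on $K$, and $K$ is arbitrarily large. ∎

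### Proof of Lemma 3

(1) Every test vector $p$ has $\alpha_p(x)\le\alpha$. Since $0<\beta<1$, condition (5) shows that $Y_p+t^\beta\|H_p\|$ is positive and has degree at least $W_p$. There are finitely many test vectors. So for a small real $c>0$, all of them satisfy

$$Y_p+R\,\|H_p\|\ge\sum_jp_j\theta_j \tag{9}$$

with $R=t^\beta$ and $\theta_j=c\,t^{1+w_j}$. Both sides are linear in $p$ on each cone of (a2), so (9) holds for all $p\ge0$ in $\mathbb F^J$. By (F2), there is $U\in\mathbb F^q$ with

$$\deg U\le\beta,\qquad Y_j+H_jU\ge c\,t^{1+w_j}\quad(j\in J).$$

We turn this formal solution into a sequence. Let $\chi(z)$ be $\det(\mathrm{Id}-zA)$ with all factors $1-z$ removed. Then $\deg\chi=0$ in $\mathbb F$, and the entries of $\chi H_j$ are Laurent polynomials in $t$. Truncate $U/\chi$ to a finite sum $V$ of powers of $t$, keeping enough terms that $\deg H_j(\chi V-U)\le0$ for every $j$. Put

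$$u_k=[z^k]\,\chi V .$$

By (G1), $u_k=O(k^{\beta-1})$.

The sequence $y_j(k,x)+\sum_{i<k}h_j(k-1-i)u_i$ has generating function $Y_j+(\chi H_j)V$. Since $x\in\mathcal E$, the function $Y_j$ is a polynomial in $t$ plus a function analytic on a disc of radius greater than one. The analytic part has degree at most zero and exponentially small coefficients. The rest of the generating function is a finite sum of powers of $t$. Its leading term is that of $Y_j+H_jU$, which is positive and has exponent at least $1+w_j$.

By (G1), the sequence is eventually at least $ck^{w_j}$. Replacing $h_j$ by $h_j^\circ$ changes it by $o(1)$, because $u_k\to0$.

(2) Since all $w_j$ are positive, $W_p>1+\max_j\deg p_j$. Finite degrees of rational functions are integers, and $\beta<1$. So (5) implies

$$\max(d_Y,d_H)\ge1+\max_j\deg p_j .$$

For a large real number $R$, the element $Y_p+R\|H_p\|$ is positive and has degree $\max(d_Y,d_H)$, in both cases of (5). Hence (9) holds with this $R$ and $\theta_j=ct$.

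Apply (F2) over $\mathbb R(t)$ and repeat the construction. Now $V$ is a polynomial in $1/t=1-z$, so $u$ has finite support. The leading exponents are at least one, so $g_j^u(k)$ is eventually bounded below by a positive constant. ∎

### Proof of Lemma 4

Number the steps from $k_0$, so that $X_{k_0}=x^u_{k_0}$. For $k\ge k_0$,

$$g_j(X_k)=g_j^u(k)+\sum_{k_0\le i<k}h^\circ_j(k-1-i)(r_i-u_i)+\sum_{k_0\le i<k}(h_j-h^\circ_j)(k-1-i)\,r_i. \tag{10}$$

Let $\mathbb V$ be the Euclidean space with a factor $\mathbb R^q$ for each real $\lambda\in\Lambda$ and a factor $\mathbb C^q$ for each non-real one. For $0\le l<d$ define

$$Z_l(k)=\Big(\sum_{k_0\le i<k}\binom{k-1-i}{l}\lambda^{-i}(r_i-u_i)\Big)_{\lambda\in\Lambda}\in\mathbb V .$$

Then $Z_l(k+1)=Z_l(k)+Z_{l-1}(k)$ for $l\ge1$. By (3), for $j\in J$ the first sum in (10) has absolute value at most $C\max_{l\le m_j}|Z_l(k)|$. For other $j$ it vanishes.

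Fix $\delta\in(0,1)$ smaller than all the $w_j$. Consider a block $[k,k+\tau]$ with $\tau=\lceil k^{1-\alpha}\rceil$.

**Claim.** *There is $C_0$ such that for every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $k$ be large, and suppose that $|Z_l(k)|\le\varepsilon\tau^{l+1/2}$ for all $l$. Then, with conditional probability at least $\eta$,*

- *$|Z_l|\le C_0\,\varepsilon\tau^{l+1/2}$ throughout the block, for all $l$;*
- *$|Z_l(k+\tau)|\le\varepsilon\tau^{l+1/2}$ for all $l$;*
- *$|r_i|\le k^\delta$ for $k\le i<k+\tau$.*

To prove the claim, let $\psi:[0,1]\to\mathbb V$ be the polynomial of degree less than $2d$ whose derivatives $\psi_l=\psi^{(d-1-l)}$ satisfy

$$\psi_l(0)=\tau^{-l-1/2}Z_l(k),\qquad\psi_l(1)=0\qquad(0\le l<d).$$

It depends linearly on these data. So all its derivatives are bounded by $(C_0-1)\varepsilon$, for a constant $C_0$ depending only on $d$. Consider the event

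$$\big|\tau^{-1/2}Z_0(k+i)-\psi_0(i/\tau)\big|\le\varepsilon/2\qquad(0\le i\le\tau). \tag{11}$$

On this event, compare the recurrence for $Z_l$ with the equation $\psi_l'=\psi_{l-1}$. Riemann sums and induction on $l$ give

$$\big|\tau^{-l-1/2}Z_l(k+i)-\psi_l(i/\tau)\big|\le\varepsilon/2+O(\varepsilon/\tau).$$

For large $\tau$, this implies the first two assertions.

To bound the probability of (11), multiply its $\lambda$-component by $\lambda^k$. The event then says that the rescaled walk

$$i/\tau\ \longmapsto\ \tau^{-1/2}\Big(\sum_{a<i}\lambda^{-a}r_{k+a}\Big)_{\lambda\in\Lambda}$$

stays within $\varepsilon/2$ of a target path that starts at zero and is determined by the past. We interpolate both linearly. On the block we have $|u_i|=O(k^{\beta-1})=O(\tau^{-1/2})$. So the Lipschitz constant of the target is bounded independently of $k$ and of the past.

By the functional central limit theorem, the walk converges to a Brownian motion on $\mathbb V$. Its covariance is invertible. Indeed, the covariance of $r$ is invertible, and all mixed terms average to zero, because $\lambda\mu\ne1\ne\lambda\bar\mu$ for distinct $\lambda,\mu\in\Lambda$ and $\lambda^2\neq1$ for non-real $\lambda$.

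The possible targets lie in a compact set of paths starting at zero. Cover it by finitely many open balls of radius $\varepsilon/4$ centred in the set. Each ball has positive probability for the Brownian motion. Hence there is $\eta>0$ such that each ball has probability at least $2\eta$ for the walk, for all large $\tau$. Thus (11) has conditional probability at least $2\eta$.

The third assertion fails with probability at most $\tau\,\mathbb P(|r|>k^\delta)$, which tends to zero because all moments are finite. This proves the claim.

We have $Z_l(k_0)=0$, and the block lengths do not decrease. So the claim can be applied to successive blocks, and the first $i$ blocks all succeed with probability at least $\eta^i$. On that event we check the guard at each time $k\in[k_0,k_i]$, using (10) and the admissibility of $x$.

- A critical constraint has value at least $ck^{w_j}-C\varepsilon k^{w_j}-Ck^\delta$.
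- An unbounded constraint has value at least $ck-Ck^\delta$.
- A discrete constraint has value at least $y_j(k,x)-\kappa_j$.

The constants $c,C$ here do not depend on $\varepsilon$ or $k_0$. Choose $\varepsilon$ small, and then $k_0$ large. All constraints then hold up to time $k_i$. ∎

## B Supplementary materials for Section 5

### Proof of Lemma 5

*A scalar process.* Let $\tilde B$ be $B$ with a zero row appended. Let $\mathcal R$ be the complex span of the columns of all the matrices $\tilde A^k\tilde B$. Since some constraint is critical, the restriction of $\tilde A$ to $\mathcal R$ has an eigenvalue $\lambda$ of modulus one.

Choose a non-zero functional $\phi$ on $\mathcal R$ with $\phi\tilde A=\lambda\phi$, and extend it linearly to $\mathbb C^{d+1}$. Take $\phi$ real if $\lambda=\pm1$. Necessarily $\phi\tilde B\ne0$.

Let $S_\lambda$ be the spectral projection of $\tilde A$ for $\lambda$. On its range $\lambda^{-1}\tilde A$ is unipotent, so

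$$\zeta(x,k)=\phi\,(\lambda^{-1}\tilde A)^{-k}S_\lambda\,(x,1)^{\mathsf T}$$

is a polynomial in $x$ and $k$. As $S_\lambda$ is a polynomial in $\tilde A$ with value one at $\lambda$, we have $\phi S_\lambda=\phi$ on $\mathcal R$. It follows that

$$\zeta(Ax+b+Br,\,k+1)=\lambda\,\zeta(x,k)+\xi,\qquad\xi=\phi\tilde Br .$$

The variable $\xi$ is centred and not identically zero.

*Its pre-expectation.* Regard $\zeta$ as a variable in $\mathbb R$ if $\lambda$ is real, and in $\mathbb C=\mathbb R^2$ otherwise. On real polynomials in $\zeta$, define

$$\mathcal Kf(\zeta)=\mathbb Ef(\lambda\zeta+\xi),\qquad \mathcal Of(\zeta)=f(\lambda\zeta),\qquad\Delta=\tfrac12\,\mathbb E(\xi\cdot\nabla)^2 .$$

Taylor's formula gives $\mathcal K=\mathcal O(1+\Delta+\cdots)$, where the omitted terms lower the degree by at least three. The operator $\mathcal O$ preserves homogeneous components and is diagonalisable over $\mathbb C$.

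Let $\mathcal G$ be the generalised eigenspace of $\mathcal K$ for the eigenvalue one. On the two highest homogeneous components of a polynomial, $\mathcal K$ acts as $\mathcal O$. So for a member of $\mathcal G$, both of these components are fixed by $\mathcal O$. For the same reason, the spectral projection of $|\zeta|^{2D}$ onto $\mathcal G$ is a polynomial $f_D$ with leading form $|\zeta|^{2D}$.

Now let $f\in\mathcal G$ have leading form $|\zeta|^{2D}$. Then $(\mathcal K-1)f$ lies in $\mathcal G$ and has degree at most $2D-2$. Its component of that degree is fixed by $\mathcal O$, and it differs from $\mathcal O\Delta|\zeta|^{2D}$ by an element of the range of $\mathcal O-1$. It is therefore the $\mathcal O$-fixed part of $\Delta|\zeta|^{2D}$, which is

$$v\,D(D+\nu)\,|\zeta|^{2D-2}. \tag{12}$$

Here $(v,\nu)=(2\,\mathbb E\xi^2,-\tfrac12)$ for real $\lambda$, and $(v,\nu)=(\mathbb E|\xi|^2,0)$ otherwise. In the latter case the terms $\zeta^{D-2}\bar\zeta^D$ and $\zeta^D\bar\zeta^{D-2}$ drop out, because $\lambda^2\ne1$.

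*The invariants.* The expression

$$\mathcal K^{-k}f_D=\sum_{i=0}^D\binom{-k}{i}(\mathcal K-1)^if_D$$

is a polynomial in $k$ and $\zeta$. By construction, $P_D(x,k)=(\mathcal K^{-k}f_D)(\zeta(x,k))$ is a polynomial invariant.

Give $\zeta$ weight one and $k$ weight two. By (12), the part of $\mathcal K^{-k}f_D$ of highest weight is

$$\hat P_D=\sum_{i=0}^D(-vk)^i\binom{D+\nu}{i}\frac{D!}{(D-i)!}\,|\zeta|^{2D-2i}=D!\,(-vk)^D\,L_D^{(\nu)}\!\Big(\frac{|\zeta|^2}{vk}\Big),$$

where $L_D^{(\nu)}$ is the Laguerre polynomial. Consecutive orthogonal polynomials have no common zero [22], and $\hat P_D=|\zeta|^{2D}$ at $k=0$. Hence $\hat P_D$ and $\hat P_{D+1}$ have no common zero on the compact set $\{|\zeta|^2+k=1,\ k\ge0\}$.

Put $\rho=|\zeta|^2+k$. By weighted homogeneity, whenever $\rho$ is large we have $|P_D|\ge c\rho^D$ or $|P_{D+1}|\ge c\rho^{D+1}$. Since $k\le\rho$, the lemma follows. ∎
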